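# Weighted Planar Alignment: An $n(p-1)(q-1)$ Bound for the Permutation Polygon

Claude

*Autonomous unpublished manuscript*

**Abstract.** The least-squares matchings between two planar point sets, one of which rotates, are represented by the vertices of a convex polygon. Bhattacharjee, Campbell and Shome proved that this permutation polygon has at most $n(n-1)$ vertices for two $n$-point sets, and they handle weights with common denominator $n$ by repeating points. We prove that if the sets occupy $p\ge2$ and $q\ge2$ distinct positions, there are at most $n\min\{n-1,(p-1)(q-1)\}$ vertices. The dependence on the denominator thus falls from quadratic to linear. Linear dependence is necessary: $\mathcal O(\log n)$ positions can give $\Omega(n)$ vertices, so weighted polygons can be exponentially large. For every $\varepsilon>0$, the new bound is attained within a factor $\mathcal O(p^\varepsilon)$ when $p=q$ and $n$ is a sufficiently large fixed power of $p$. For arbitrary fixed positions, uniformly random weights give at most $2(p-1)(q-1)$ vertices in expectation, and this is sharp.

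## 1 Introduction

Histograms, images and clustered scans are point sets with unequal weights. Aligning two of them under squared Euclidean loss means choosing a rotation together with a transport plan. The best rotation for a given plan has a closed form, so the problem is solved by any list of plans that contains an optimum for every rotation.

Bhattacharjee, Campbell and Shome [1] identified the shortest such list with the vertices of the *permutation polygon*. Their main theorem, which settles a question of Rote, bounds the number of vertices by $n(n-1)$ for $n$ points of equal weight. Points may repeat, so the theorem covers weights with common denominator $n$. Its extremal examples, however, have $n$ distinct points on each side. This leaves open how the count depends on the denominator, and whether a polynomial in the number of distinct points would suffice.

We answer both questions. Rank one set along an axis and the rotated set along the perpendicular axis. We show that a change of the optimal plan never removes mass from an upper right quadrant of this rank table. Rank correlations therefore rise at every change, and they fall only when the rotation reorders two points. Spearman's correlation is linear in the plan, and it yields a bound linear in the denominator.

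**Contributions.** Let the sets have $p\ge2$ and $q\ge2$ distinct positions.

(i) For integer masses of total $n$, we prove a vertex bound that is at most $n(p-1)(q-1)$, never exceeds $n(n-1)$, and is below $n(n-1)$ whenever a point repeats (Section 5).

(ii) We construct polygons with $\Omega(n)$ vertices and $p,q=\mathcal O(\log n)$. We also nearly attain $npq$ when $n$ is a large power of $pq$ and neither set is too small (Section 6).

(iii) For uniformly random real weights, we prove the sharp bound $2(p-1)(q-1)$ on the expected number of vertices (Section 7).

The appendices contain the genericity argument and the details of the construction.

## 2 Related Work

**Exact planar alignment.** The best previous general bound we know is $n(n-1)$ [1, Theorem 2 and Corollary 8]. The same paper gives three weighted points per set with eight vertices. From [1] we take the polygon, the reduction to generic inputs, and the idea of balancing a potential over one turn. Its observation that reassignment cycles are simple and counterclockwise is the precursor of our Lemma 3. For $p=2$ and unit masses on the other side, vertices correspond to planar $k$-sets, and Dey's $\mathcal O(n^{4/3})$ bound [6] is stronger than ours in that case.

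**Rank potentials.** Rote [13] bounds partial matchings along a line of translations by a sum of ranks. Ben-Avraham et al. [4] extend this to convex paths by charging each exchange of ranks. Our accounting is of this kind and also resembles Lovász's argument for halving lines [11]. Comparing quadrant masses is the classical concordance order [15]. Our proof that optimal plans rise in this order uses a variant of Minty's parametrization of monotone sets [12].

**Parametric flows.** General parametric assignment has superpolynomially many breakpoints [10]. Zadeh's networks [16] give exponentially many for parametric flows [14]; see also [7]. Our folding step is Zadeh's doubling idea, and our layouts are power diagrams [2]. What we add is a realization by rotation scores and a recursion that reuses the same points at many locations.

**Averages of transport polytopes.** Section 7 relies on fiber polytopes [5] and on the secondary polytope of a product of simplices [3, 9].

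## 3 Notation and Preliminaries

**Planar coordinates.** Points are complex numbers, with $\langle x,y\rangle=\operatorname{Re}(\bar xy)$ and $x\times y=\operatorname{Im}(\bar xy)$. A segment counts as a polygon with two vertices. Logarithms have base two.

**Masses and plans.** The *rows* $x_1,\dots,x_p$ have masses $\alpha_i\ge0$ and the *columns* $y_1,\dots,y_q$ have masses $\beta_j\ge0$. Both totals equal $n$. The polytope $\Pi(\alpha,\beta)$ of *plans* consists of the nonnegative matrices with these row and column sums. For integer masses its vertices are integral.

**Cycles.** A *cycle* $C$ is a matrix with alternating entries $\pm1$ along a simple cycle of $K_{p,q}$ and zeros elsewhere. Its length $L\ge2$ is its number of positive entries. Every edge of $\Pi(\alpha,\beta)$ is parallel to a cycle.

## 4 Problem Formulation

### 4.1 Weighted Correlations

Put $z(\pi)=\sum_{ij}\pi_{ij}\bar x_iy_j$. For $|u|=1$, the cost $\sum_{ij}\pi_{ij}|x_i-\bar uy_j|^2$ equals a constant minus twice the *score*
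$$\operatorname{Re}(\bar u\,z(\pi))=\sum_{ij}\pi_{ij}\langle x_i,\bar uy_j\rangle .$$
The optimal plans in direction $u$ are thus those mapped to the supporting face of the polygon $\mathcal P=z(\Pi(\alpha,\beta))$. We write $V$ for its number of vertices.

### 4.2 Multiplicities

For integer masses, let $a\in\mathbb C^n$ list each $\bar x_i$ exactly $\alpha_i$ times, and let $b$ list each $y_j$ exactly $\beta_j$ times. The plans are precisely the block sums of doubly stochastic $n\times n$ matrices. Hence $\mathcal P$ is the permutation polygon of [1],
$$\mathcal P(a,b)=\operatorname{conv}\Big\{\sum_ia_ib_{\sigma(i)}:\sigma\in S_n\Big\}.$$

## 5 An $n(p-1)(q-1)$ Bound

**Theorem 1.** *Let $a,b\in\mathbb C^n$ take $p\ge2$ and $q\ge2$ distinct values, with multiplicities $\alpha_i$ and $\beta_j$. Then the number of vertices of $\mathcal P(a,b)$ satisfies*
$$V\le\min\Big\{n(p-1)(q-1),\ \ n^2-\sum_i\alpha_i^2,\ \ n^2-\sum_j\beta_j^2\Big\}.$$

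Since $\sum_i\alpha_i^2\ge n$, this contains the bound $n(n-1)$. We first reduce to changes along single cycles, then show that each change raises quadrant masses, and finally follow two rank correlations through a full turn.

### 5.1 Optimal-Plan Transitions

Call the points *generic* if the following hold.

- (G1) Within each set, the points are distinct and no two different pairs span parallel or equal lines.
- (G2) For all cycles, $z(C)\ne0$, and $z(C')/z(C)$ is not real unless $C'=\pm C$.

Let $u$ turn counterclockwise. A *transition* is a direction with more than one optimal plan.

**Lemma 2 (generic transitions).** *Generic points are dense, and for fixed masses a sufficiently small perturbation of the points does not decrease $V$. For generic points and any masses, the optimal plans at a transition form an edge $[\pi,\pi']$. Here $\pi$ is optimal just before, $\pi'$ is optimal just after, and*
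$$\pi'-\pi=\delta C,\qquad\delta>0,\qquad\operatorname{Re}(\bar uz(C))=0<\operatorname{Im}(\bar uz(C))\tag{1}$$
*for a cycle $C$. Unless $\Pi(\alpha,\beta)$ is a point, there are exactly $V$ transitions.*

The proof is in Appendix A.

### 5.2 The Quadrant Argument

**Lemma 3 (quadrants).** *For generic points, consider a transition (1) and put $y'_j=\bar uy_j$. For $|v|=1$, define*
$$D_v(s,r)=\sum_{ij}C_{ij}\,\mathbf 1[\langle x_i,v\rangle>s]\,\mathbf 1[\langle y'_j,\mathrm iv\rangle>r].$$
*Then $D_v(s,r)\in\{0,1\}$ whenever $s$ and $r$ differ from all the projections with which they are compared.*

*Proof.* The plan $(\pi+\pi')/2$ is optimal and positive on the support of $C$. Exchanging mass between two of its entries cannot raise the score. Therefore
$$\langle x-\tilde x,\,y-\tilde y\rangle\ge0\tag{2}$$
for any two of the points $(x_i,y'_j)\in\mathbb C^2$ with $C_{ij}\ne0$.

Join these points in cycle order into a closed polygon $\Gamma$, directed in each row from the negative entry to the positive one. Only one complex coordinate varies along a side. The left side of (2) is thus affine in either point along each side, so (2) holds for any two points of $\Gamma$.

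The polygon $\Gamma$ is simple. Sides belonging to different rows are disjoint, as are sides belonging to different columns. A row side can meet a column side only at a common corner, because (G1) excludes three collinear points.

For $\epsilon>0$, consider the real-linear map
$$G_{v,\epsilon}(x,y)=\langle x,v\rangle v+\langle y,\mathrm iv\rangle\,\mathrm iv+\epsilon(x+y).$$
In the basis $(v,\mathrm iv)$, a kernel vector satisfies $(1+\epsilon)x^{(1)}=-\epsilon y^{(1)}$ and $\epsilon x^{(2)}=-(1+\epsilon)y^{(2)}$. If it is nonzero, then $\langle x,y\rangle<0$. By (2), the map is injective on $\Gamma$, and $G_{v,\epsilon}(\Gamma)$ is a simple planar polygon. Its signed area is nonzero and continuous in $(v,\epsilon)$, so it has a constant sign $\varsigma$.

Letting $\epsilon\to0$ shows that $G_{v,0}(\Gamma)$ has winding number $0$ or $\varsigma$ about the point with coordinates $(s,r)$. Its row sides are vertical and its column sides are horizontal. Counting signed crossings of the ray to the right identifies this winding number with $D_v(s,r)$.

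Finally, $C$ has zero row and column sums, so
$$\iint D_v\,ds\,dr=\sum_{ij}C_{ij}\langle x_i,v\rangle\langle y'_j,\mathrm iv\rangle .$$
The values for $v=1$ and $v=\mathrm i$ add up to $\operatorname{Im}(\bar uz(C))>0$. Hence $\varsigma=1$. ∎

**Lemma 4 (rank budgets).** *For generic points and nonnegative real masses of total $n$, the transitions $e$ of one turn satisfy*
$$\sum_e\delta_e\le n(p-1)(q-1),\qquad\sum_eL_e\delta_e^2\le2\Big(n^2-\sum_j\beta_j^2\Big).$$

*Proof.* Choose $v$ so that the numbers $\langle x_i,v\rangle$ are distinct and, at every transition, the numbers $\langle\bar uy_j,\mathrm iv\rangle$ are distinct. This excludes finitely many $v$. Number the rows in increasing order, and let $\rho_j\in\{1,\dots,q\}$ be the current rank of column $j$. By (G1), each pair of columns exchanges adjacent ranks twice per turn, one pair at a time.

For the current optimal plan, define the Spearman and Kendall sums
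$$\Sigma=\sum_{ij}\pi_{ij}\Big(i-\frac{p+1}2\Big)\rho_j,\qquad\kappa=\frac12\sum_{ijkl}\pi_{ij}\pi_{kl}\operatorname{sgn}(i-k)\operatorname{sgn}(\rho_j-\rho_l).$$
Both change only at exchanges and transitions, and both return to their initial values after one turn.

An exchange of columns $j,l$ changes $\Sigma$ by at most $(p-1)(\beta_j+\beta_l)/2$ and $\kappa$ by at most $2\beta_j\beta_l$. Summed over all exchanges, these amounts are the two right sides in the lemma. It remains to show that a transition raises $\Sigma$ by at least $\delta$ and $\kappa$ by at least $L\delta^2$.

For integers $s,r$, put $D(s,r)=\sum_{i>s,\,\rho_j>r}C_{ij}$. By Lemma 3 this is $0$ or $1$. Also,
$$C_{kl}=D(k-1,\rho_l-1)-D(k,\rho_l-1)-D(k-1,\rho_l)+D(k,\rho_l).\tag{3}$$
In particular $D$ is not identically zero, so
$$\Delta\Sigma=\delta\sum_{s=1}^{p-1}\sum_{r=1}^{q-1}D(s,r)\ge\delta .$$

For the quadratic form $\kappa$,
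$$\Delta\kappa=\frac\delta2\sum_{kl}(\pi+\pi')_{kl}\sum_{ij}C_{ij}\operatorname{sgn}(i-k)\operatorname{sgn}(\rho_j-\rho_l).$$
Substitute $\operatorname{sgn}(i-k)=\mathbf 1[i>k-1]+\mathbf 1[i>k]-1$, and likewise for the columns. The inner sum becomes the sum of the four values of $D$ in (3), which is at least $|C_{kl}|$. On the $2L$ entries of the cycle, $(\pi+\pi')_{kl}\ge\delta$. Thus $\Delta\kappa\ge L\delta^2$. ∎

### 5.3 The Vertex Bound

*Proof of Theorem 1.* By Lemma 2, we may perturb the $p+q$ positions to be generic while keeping their masses. There are then $V$ transitions. Each has $L_e\ge2$ and, by integrality, $\delta_e\ge1$. Lemma 4 gives the first and third bounds. The substitution $(x,y)\mapsto(\bar y,\bar x)$ preserves the polygon and gives the second. ∎

### 5.4 Rational Weights

**Corollary 5 (rational weights).** *Let two planar probability measures have $p\ge2$ and $q\ge2$ atoms, with weights of common denominator $n$. In exact arithmetic, their optimal alignment under rotation is found with at most $2n(p-1)(q-1)$ lexicographic transportation problems of size $p\times q$.*

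*Proof.* Eisner–Severance enumeration [8] recovers a polygon from $2V$ lexicographic support queries, and a vertex of largest modulus gives the alignment [1, Sections 4 and 6]. Each query is a transportation problem. Apply Theorem 1. ∎

## 6 Near-Tightness of the Bound

Let $F(n,p,q)$ be the largest number of vertices of $\mathcal P(a,b)$ over $a,b\in\mathbb C^n$ with at most $p$ and $q$ distinct values.

**Theorem 6.** *Let $n,p,q\ge2$.*

*(a) There is an absolute constant $c$ such that $F(n,p,q)\ge n/c$ whenever $p,q\ge c\log n$.*

*(b) For every $\varepsilon\in(0,1)$ there is $c_\varepsilon$ such that*
$$F(n,p,q)\ge\frac{n\,(pq)^{1-\varepsilon}}{c_\varepsilon\log^2n}$$
*whenever $n\ge(pq)^{c_\varepsilon}$ and $\min(p,q)\ge c_\varepsilon(pq)^\varepsilon\log n$.*

By (a), two weighted $p$-point sets can have $2^{\Omega(p)}$ vertices, and no bound $n^{1-\varepsilon}\operatorname{poly}(p,q)$ holds. By (b), a bound $\mathcal O(n\,p^sq^r)$ requires $r\ge1$: take $p\approx q^{3\varepsilon}$ and $n\approx(pq)^{c_\varepsilon}$ with $\varepsilon$ small. Symmetry gives $s\ge1$.

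### 6.1 Reusable Modules

We use directions $u=1+\mathrm it$ with small $t$, whose scores are
$$\chi_t(x,y)=\langle x,y\rangle+t\,x\times y .$$
A module is a pair of point sets that can be run many times. During each run, mass is fed in through one special row and one special column.

**Definition 7 (module).** Let $T,B,\nu$ be powers of two. A *module* with parameters $(T,B,\nu)$ and *yield* $Y$ consists of rows and columns with the following properties.

- (M1) One row $x_*$ and one column $y_*$ are *terminals*. At *level* $b\in\{0,\dots,B-1\}$, each has mass $b\nu$. The other masses are fixed nonnegative integers, with total $15B\nu$ on each side.
- (M2) For every direction $w$ within $60^\circ$ of $1$, the row $x_*$ uniquely minimizes $\langle\cdot,w\rangle$ among the rows, and $y_*$ uniquely maximizes it among the columns.
- (M3) Each *run* $k\in\{0,\dots,T-1\}$ has $Y$ noninteger *samples* $\tau\in(kB,(k+1)B)$. Sample $\tau$ has score $\chi_{\eta\tau}$ and level $\lfloor\tau\rfloor-kB$. No plan is optimal for two samples of the same run.

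Suitable positions must exist for every sufficiently small $\eta>0$. The masses and samples do not depend on $\eta$.

The substitution $(x,y)\mapsto(-\bar y,-\bar x)$ preserves $\chi_t$ and turns a module into a module with rows and columns exchanged.

**Lemma 8 (amplification).** *Let $K\ge16$ and $T'$ be powers of two. Suppose a module has parameters $(32K^4T'^2,B,\nu)$, yield $Y$, $p$ rows and $q$ columns. Then there is a module with parameters $(T',B',\nu')$ and yield $Y'$, where*
$$B'=2K^3T',\qquad\nu'=16B\nu,\qquad\frac{Y'}{B'\nu'}=\frac K{256}\cdot\frac Y{B\nu}.$$
*It has at most $p+E$ rows and $Kq/8+E$ columns, with $E=\mathcal O(K\log(B'\nu'))$.*

*Proof sketch.* We build a network in which one hub row visits $K$ columns in turn, many times over. We replace the hub by a single small copy of the given rows, and $K/8$ of these columns by small copies of the given columns. Each visit then performs one run of the given module. Appendix B contains the full proof.

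### 6.2 Iterating the Construction

*Proof of Theorem 6.* Fix a power of two $K\ge16$ and integers $\ell_1,\ell_2\ge0$ with $\ell=\ell_1+\ell_2\ge1$. Put $T_\ell=1$ and $T_{i-1}=32K^4T_i^2$, so that $T_0\le(32K^4)^{2^\ell}$.

Start with one row and one column of mass $15B_0$ at the origin, terminals $x_*=-1$ and $y_*=1$, and the half-integers as samples. Different levels have different marginals. This is therefore a module with parameters $(T_0,B_0,1)$ and yield $B_0$.

Apply Lemma 8 $\ell$ times, exchanging rows and columns so that $\ell_1$ steps multiply the rows and $\ell_2$ steps multiply the columns. Step $i$ multiplies $B\nu$ by $32K^3T_i\le T_{i-1}/T_i$. The final value $\Lambda$ of $B\nu$ is thus $B_0$ times a factor that is at most $T_0$ and independent of $B_0$. If
$$n\ge16\,(32K^4)^{2^\ell},\tag{4}$$
we can choose the power of two $B_0$ so that $n/2<16\Lambda\le n$.

The final module has one run, yield $\Lambda(K/256)^\ell$ and $2K^3$ levels. Fix a level with the most samples. These samples have no common optimal plans, so no vertex of the polygon is optimal for two of them.

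The total mass is below $16\Lambda$. Give the missing mass to a new row and a new column at one distant point. Their mutual score grows quadratically with the distance and all other scores at most linearly, so at every sample they are matched only to each other. For an absolute constant $c_1\ge1$, we obtain
$$F(n,p,q)\ge\frac{nK^{\ell-3}}{64\cdot256^\ell}\tag{5}$$
whenever (4) holds, $p\ge c_1\ell K^{\ell_1+1}\log n$ and $q\ge c_1\ell K^{\ell_2+1}\log n$.

For (a), take $K=16$ and $\ell=1$. The finitely many $n$ that violate (4) are covered by $F\ge1$.

For (b), let $K$ be the least power of two with $K\ge16(pq)^{\varepsilon/8}$, and put $G=c_1\lceil8/\varepsilon\rceil\log n$. Choose $\ell_1,\ell_2$ maximal with $GK^{\ell_1+1}\le p$ and $GK^{\ell_2+1}\le q$. For large $c_\varepsilon$, both are positive. From $K^\ell\le pq$ we get $\ell\le8/\varepsilon$, so (4) follows from $n\ge(pq)^{c_\varepsilon}$. Maximality gives $K^{\ell-3}\ge pq/(G^2K^7)$, and (5) proves the claim. ∎

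## 7 A Sharp Bound for Random Weights

The weights in Theorem 6 are atypical. On average over the weights, a quadratic bound holds for every choice of positions.

**Theorem 9.** *Fix $p\ge2$ rows and $q\ge2$ columns anywhere in the plane. Let $\alpha$ and $\beta$ be independent and uniformly distributed on their probability simplices. Then*
$$\mathbb E\,V\le2(p-1)(q-1).$$
*For all $p,q\ge2$, some positions give equality.*

We use two published facts. First, the average of the polytopes $\Pi(\alpha,\beta)$, in the sense of support functions, is a positive multiple of the secondary polytope of $\Delta_{p-1}\times\Delta_{q-1}$ [5]. Second, that secondary polytope is the Newton polytope of the product of all minors of a $p\times q$ matrix of indeterminates [3, 9]. Equivalently, it is the Minkowski sum of the polytopes $\Pi(\mathbf 1_I,\mathbf 1_J)$ over all row sets $I$ and column sets $J$ of equal size.

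*Proof.* Scaling the masses does not change $V$. We may therefore draw $(\alpha,\beta)$ with density proportional to $e^{-n}$ on the cone of nonnegative pairs with equal totals $n$. Then $n$ is independent of the normalized masses, and $\mathbb En=p+q-1$.

Write $h$ for support functions. The two facts give
$$\mathbb E\,h_{\Pi(\alpha,\beta)}=\frac1Z\sum_{|I|=|J|}h_{\Pi(\mathbf 1_I,\mathbf 1_J)},\qquad Z=\binom{p+q-2}{p-1}.\tag{6}$$
The constant is found by comparing total masses, since $\sum_kk\binom pk\binom qk=(p+q-1)Z$.

Assume first that the points are generic. Each signed cycle $C$ has exactly one unit direction $u$ satisfying the last condition in (1). In that direction the optimal face is $[\pi,\pi']$ with $\pi'-\pi=\delta_CC$ and $\delta_C\ge0$. The angular derivative of the optimal score jumps there by $\delta_C|z(C)|$. Taking one-sided derivatives in (6), by dominated convergence, gives
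$$\mathbb E\,\delta_C=\frac1Z\sum_{|I|=|J|}\delta_C(\mathbf 1_I,\mathbf 1_J).\tag{7}$$

Write $C=C^+-C^-$ in positive and negative parts. They have the same marginals $m$, of total mass $L$. We claim that, for $t>0$,
$$\{\delta_C>t\}=\{\delta_C>0\}+tm .$$
If $\delta_C>0$, an optimal dual solution is tight on the supports of $\pi$ and $\pi'$, which cover the support of $C$. It therefore also certifies the plans $\pi+tC^-$ and $\pi'+tC^+$, which differ by $(\delta_C+t)C$. If $\delta_C>t$, it likewise certifies the nonnegative plans $\pi-tC^-$ and $\pi'-tC^+$, which differ by $(\delta_C-t)C$. This proves the claim.

Hence $\Pr(\delta_C>t)=e^{-Lt}\Pr(\delta_C>0)$, and integration gives $\Pr(\delta_C>0)=L\,\mathbb E\delta_C$. Summing over the cycles and using (7),
$$\mathbb E\,V=\frac1Z\sum_{|I|=|J|}\ \sum_eL_e .\tag{8}$$
The inner sum runs over the transitions for unit masses on $I$ and $J$, all of which have $\delta_e=1$. For $|I|=k$, Lemma 4 bounds it by $2k(k-1)$. Vandermonde's identity gives
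$$\sum_kk(k-1)\binom pk\binom qk=p(p-1)\binom{p+q-2}{q-2}=(p-1)(q-1)Z .$$
This proves the bound for generic points. Lemma 2 and Fatou's lemma extend it to all points.

For equality, take distinct real rows and columns satisfying (G1). Every $k\times k$ subproblem with $k\ge2$ then has $k(k-1)$ vertices [1, Proposition 7]. After a small generic perturbation it still has at least that many. Every inner sum in (8) is then at least $2k(k-1)$. ∎

## 8 Conclusion

Each change of the optimal plan raises the quadrant masses of a rank table. This recovers the bound $n(n-1)$ and replaces its factor $n-1$ by the dimension $(p-1)(q-1)$ of the transport polytope whenever that is smaller. Weighted polygons can be exponentially large in the number of positions, but their average size over the weights is at most quadratic.

**Limitations.** Theorem 1 improves on the order $n^2$ when $pq=o(n)$. It does not do so for equal weights on sets of coprime sizes, where $n=pq$. Theorem 6(b) needs $n$ to be at least a large power of $pq$, and we do not bound the precision of the coordinates. The lower bounds concern the size of the polygon and do not show that finding its farthest vertex is hard.

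**Open directions.** The order of $F(n,p,q)$ for $n$ near $pq$ remains open. The case $p=2$, $q=n$ is the planar $k$-set problem.

# Appendices

**Guide to the appendices.** Appendix A proves Lemma 2 and Appendix B proves Lemma 8. Both use a consequence of the finiteness of the vertex set of a polytope.

> **(P)** On a fixed polytope, every optimizer of a linear objective sufficiently close to $\phi_0$ also optimizes $\phi_0$. Consequently, for small $\eta>0$, every optimizer of $\phi_0+\eta\phi_1+\mathcal O(\eta^2)$ optimizes $\phi_1$ among the optimizers of $\phi_0$.

We apply (P) to only finitely many problems at a time.

## A Genericity and Perturbation

*Proof of Lemma 2.* Each way of violating (G1) or (G2) is contained in the zero set of a real polynomial. These polynomials are clearly nonzero, except possibly $z(C)\times z(C')$. If that one vanished identically, the function $z(C')/z(C)$ would be real and holomorphic in $(\bar x,y)$, hence constant. This forces $C'=\pm C$. Generic points are therefore dense.

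For semicontinuity we argue as in [1]. The polygon is the hull of finitely many continuously moving points. Each vertex is exposed by some direction, and after a small perturbation that direction selects a vertex close to it. Different vertices give different nearby vertices.

An optimal face of dimension at least two would have two independent edge cycles, both of score zero. This contradicts (G2). A transition thus has an optimal edge, parallel to a cycle $C$ with $\operatorname{Re}(\bar uz(C))=0$. The angular derivative of this score is $\operatorname{Im}(\bar uz(C))$, which is nonzero. Choosing the sign of $C$ and applying (P) gives (1).

No edge of $\Pi(\alpha,\beta)$ is mapped to a point. The transitions are therefore exactly the outward edge normals of $\mathcal P$. ∎

## B Proof of the Amplification Lemma

### B.1 Networks and Layouts

A *network* is a directed graph in which no two edges have the same ends. It has integer capacities, convex edge costs $\Phi_e$, integer supplies with sum zero, a source and a sink. At *load* $s$, the source supplies and the sink demands $s$ further units.

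A *layout* gives each node a point $x_i$ and a height $\omega_i$, and each edge a point $y_e$. We require that $\langle x_i,y_e\rangle-\omega_i$ be maximal exactly at the two ends of $e$. The layout is *stretched* if the source is the unique leftmost node and the sink is the unique rightmost node.

The *gain* of $e=(i\to k)$ is $g_e=(x_i-x_k)\times y_e$. Rotating the whole layout preserves gains. A feasible flow is *optimal at time $\tau$* if it minimizes $\sum_e(\Phi_e(f_e)-\tau g_ef_e)$.

To *fold* a network with source $U$ and sink $U'$, add a new source $S$, a new sink $S'$ and four edges of capacity $M$. The edges $S\to U$ and $U'\to S'$ are free. The edges $S\to U'$ and $U\to S'$ cost $\gamma$ per unit.

**Lemma B.1 (folding).** *Suppose the folded network has load $s\in[0,2M]$ and the old network has load $\sigma$. Then the new edges cost $\gamma(s-\sigma)$, and the largest $\sigma$ they permit is $\min(s,2M-s)$. A stretched layout extends, after a quarter turn, to a stretched layout of the folded network.*

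*Proof.* By conservation, the costly edges carry $s-\sigma\ge0$ in total and the free edges carry $s+\sigma\le2M$. The stated value is attained by putting $\min(s,M)$ on each free edge.

Place $S$ far above and $S'$ far below the midpoint of $UU'$. The four new edges then bound a convex quadrilateral with all other nodes in its interior. Large heights for $S$ and $S'$ preserve the conditions at the old points $y_e$. For each new edge, choose $y_e$ on the line where its ends tie, far along its outward normal. Finally, rotate so that $S$ is on the left. ∎

A *staircase cost* has $2^d$ linear pieces of equal integer width, with strictly increasing slopes. We require that the piece numbered $\sum_ae_a2^a$, with $e_a\in\{0,1\}$, have slope $\sigma_0+\sum_ae_a\mu_a$ for some constants $\sigma_0,\mu_a$.

**Lemma B.2 (staircases).** *Let a network with staircase costs have a stretched layout, and fix finitely many pairs of a time and a feasible load. Each edge with $2^d\ge2$ pieces can be replaced by a subnetwork with linear costs, $\mathcal O(d)$ nodes and edges, and at most four times its capacity in total. The rest of the layout extends to a stretched layout in which, at the given pairs, every optimal flow induces an optimal flow of the original network.*

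*Proof. Costs.* Start with a single edge for the first piece. It has a stretched layout with nodes $\mp1$, zero heights and $y_e=0$.

Suppose the least cost of the current subnetwork, as a function of its load, consists of the first $m=2^a$ pieces. Let their slopes be $\sigma_0,\dots,\sigma_{m-1}$ and their total width $M$. Fold with
$$2\gamma=\sigma_0+\sigma_{m-1}+\mu_a .$$
The slopes increase, so $\gamma>\sigma_{m-1}$, and the best inner load is $\min(s,2M-s)$. The added slopes are $2\gamma-\sigma_{m-1-i}=\sigma_i+\mu_a$, which are the next $m$ slopes of the staircase. After $d$ folds we have the required subnetwork, with a stretched layout. The capacities form a geometric sum, which gives the factor four.

*Geometry.* The defining condition of a layout is preserved by $(x,y)\mapsto(Ax+w,A^{-\top}y)$ for invertible real $A$. It is also preserved by translating all $y_e$ and adding a suitable affine function to the heights. We may therefore place the source and sink of the subnetwork at the ends $x_i,x_k$ of the replaced edge $e$, both with height zero. By contracting the transverse direction, we bring its other nodes arbitrarily close to fixed interior points of $[x_i,x_k]$.

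Let $x_h,\omega'_h,y'$ denote this layout of the subnetwork, and let $m_e$ be the maximum value at $y_e$. Insert the nodes with heights $\langle x_h,y_e\rangle-m_e+\epsilon\omega'_h$, and replace $y_e$ by the points $y_e+\epsilon y'$. At such a point, the nodes of the subnetwork have values $m_e+\epsilon(\langle x_h,y'\rangle-\omega'_h)$. For small $\epsilon$, all other nodes have smaller values.

For another edge $e'$, the affine function $x\mapsto\langle x,y_{e'}-y_e\rangle+m_e$ is at most $m_{e'}$ at both $x_i$ and $x_k$, and strictly less at one of them. It is thus strictly less on the open segment. Hence the new nodes do not attain the maximum at $y_{e'}$. We have a stretched layout and can repeat the step for the next edge.

*Gains.* By conservation, a flow of load $f$ through the subnetwork has total gain $fg_e+\mathcal O(\epsilon)$. All these errors can be made arbitrarily small, so (P) completes the proof. ∎

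**Lemma B.3 (flows as plans).** *Let a network have linear costs and a stretched layout. Fix finitely many pairs $(\tau,s)$ with feasible loads $0\le s\le M$, where $M$ is an integer. Attach a new source $x_*$ by a free edge of capacity $M$. For all small $\eta>0$, there are point sets with one row per node, one column per edge and one more column $y_*$, such that:*

1. *The points $x_*$ and $y_*$ have mass $s$ and satisfy (M2).*
2. *An edge column has its capacity as mass and lies within $\mathcal O(\eta)$ of $y_e$. Every old node lies at $x_i$, and its mass is its supply at load zero plus its incoming capacity.*
3. *At each given pair, every optimal plan for $\chi_{\eta\tau}$ assigns $f_e$ of column $e$ to its tail and the rest to its head, for some optimal flow $f$.*

*Proof.* Put the point of the new edge far to the left and $y_*$ far to the right, both on the real axis. The old source and the sink are the unique maximizers at these two points, respectively. Put $x_*$ much farther to the left, with the height that makes it tie at the point of the new edge. Its value at every other column then tends to $-\infty$. This gives a layout and (M2).

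With the stated masses, flows correspond to the plans supported on maximizing pairs, with $y_*$ assigned to the sink. A flow exists, so the masses are nonnegative. By duality, these plans are exactly the optima for $\chi_0$.

If $e=(i\to k)$ has unit cost $\gamma_e$, move $y_e$ by $\eta\dot y_e$, where $\langle x_i-x_k,\dot y_e\rangle=-\gamma_e$. On the plans just described, the score $\chi_{\eta\tau}$ is a constant plus
$$\eta\sum_e(\tau g_e-\gamma_e)f_e+\mathcal O(\eta^2).$$
Apply (P). The strict inequalities in (M2) survive the perturbation. ∎

### B.2 The Ladder

With the parameters of Lemma 8, put
$$P=KT',\qquad R=KP,\qquad H=16B,\qquad\Theta=2RKH .$$
Then $B'=2KR$ and $\nu'=H\nu$. Throughout, flows, loads, supplies and capacities are measured in units of $\nu$. Define $\lambda_0=0$ and $\lambda_i=\lambda_{i-1}+\Theta-KH(K-i+1)$ for $1\le i\le K$. These numbers increase.

The *ladder* has a hub $O$, inner nodes $A_1,\dots,A_{2K}$ with $A_0=A_{2K}$, and outer nodes $W_0,\dots,W_K$. The hub supplies $H$ units and $A_0$ demands $H$ units. The source is $W_K$ and the sink is $W_0$. The edges have the following staircase costs, with pieces numbered from zero.

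| Edge | Pieces | Width | Slope of piece $m$ | Gain |
|---|---|---|---|---|
| spoke $O\to A_i$, $0\le i\le K$ | $1$ | $H$ | $0$ | $0$ |
| rung $A_i\to W_i$, $1\le i\le K$ | $P$ | $H$ | $\lambda_im$ | $0$ |
| return $W_0\to A_0$ | $1$ | at least $RH$ | $0$ | $0$ |
| rim $A_{i+1}\to A_i$, $1\le i<2K$ | $P$ | $\min(i,K)H$ | $(m+1)\Theta/4$ | $1/4$ |
| rail $W_i\to W_{i-1}$, $1\le i\le K$ | $2RH$ | $1$ | $KH\lfloor m/H\rfloor+H(i-1)+(m\bmod H)+1$ | $1$ |

These gains come from the positions
$$O=0,\qquad A_i=\varrho\,e^{\mathrm i\pi(1-i/K)},\qquad W_i=2A_i,\qquad4\varrho^2\sin(\pi/K)=1,\tag{9}$$
with heights $|x|^2/2$ and each $y_e$ at the midpoint of its edge. The closed disc with any edge as diameter contains no other node, so this is a layout. It is stretched after a half turn. The gain of an edge is the cross product of its tail and head, which gives the last column.

**Lemma B.4 (ladder states).** *Let the load be $rH$ and the time be*
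$$\tau=\Theta k+KHr+H(j-1)+h+\vartheta,\tag{10}$$
*with $0<\vartheta<1$ and integers $0\le k<P$, $0\le r<R$, $1\le j\le K$, $0\le h<H$. Then the ladder has a unique optimal flow. It sends $h$ units along spoke $j$ and $H-h$ along spoke $j-1$.*

*Proof.* For $0\le i\le K+1$, let $h_i$ be $H$, $h$ or $0$ according as $i<j$, $i=j$ or $i>j$. Put $r_i=r+(K-i+1)k$ and consider this flow.

| Edge | Flow |
|---|---|
| spoke $i$ | $h_i-h_{i+1}$ |
| rung $i$ | $kH+h_i-h_{i+1}$ |
| return | $KkH+h_1$ |
| rim $i$ | $\min(i,K)kH$ |
| rail $i$ | $Hr_i+h_i$ |

It satisfies conservation at every node. It respects the capacities because $k<P$, $r<R$ and $Kk<R$.

Give $W_i$ the potential $\lambda_ik$ and all other nodes potential zero. The *reduced slope* of a piece is its slope, minus $\tau$ times its gain, plus the potential of its tail, minus that of its head. Using reduced slopes changes the objective by a constant on feasible flows. They are as follows.

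- On spokes and on the return edge, they vanish.
- On rung $i$, piece $m$ has reduced slope $\lambda_i(m-k)$.
- On the rim, piece $m$ has reduced slope $((m+1)\Theta-\tau)/4$. This is negative for $m<k$ and positive otherwise.
- On rail $i$, write $m=H(r_i+d)+h'$ with $0\le h'<H$. The reduced slope is $KHd+H(i-j)+h'-h+1-\vartheta$. This is negative if $(d,i,h')$ precedes $(0,j,h)$ lexicographically, that is, if $m<Hr_i+h_i$. Otherwise it is positive.

The displayed flow thus minimizes the reduced cost of every edge, and it does so uniquely on the rim and rail. Conservation at the outer nodes then determines the rungs and the return edge. Conservation at the inner nodes determines the spokes. ∎

### B.3 Inserting the Module

*Proof of Lemma 8.*

**Step 1: Samples.** Call spoke $j$ *active* if $11K/16<j\le13K/16$. There are $K/8$ active spokes. Fix a new run $k'<T'$. For every $0\le\varphi<K$, every $0\le r<R$ and every active $j$, put
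$$k=Kk'+\varphi,\qquad k_0=16K(2Rk+r)+16(j-1)+15 .$$
Then $k<P$ and $k_0<32KRP=32K^4T'^2$, so $k_0$ is a run of the given module. Each sample $\tau$ of this run, at level $b$, has the form (10) with $h=15B+b$.

Take $\tau'=\tau/(KH)$ as a new sample and put $\eta'=KH\eta$. The number $\tau'$ is not an integer, and
$$\lfloor\tau'\rfloor=2Rk+r=B'k'+(2R\varphi+r).$$
It thus belongs to run $k'$ and has level $b'=2R\varphi+r$. Each new run has $Y'=KR\cdot(K/8)\cdot Y=B'KY/16$ samples, as claimed.

**Step 2: The outer network.** Expand the ladder by Lemma B.2, using the times $\tau$ and loads $rH$ of Step 1. Then fold it repeatedly, with $M=RH,2RH,4RH,\dots,KRH$.

The maps $s\mapsto\min(s,2M-s)$ compose to the distance from $2RH\mathbb Z$. They take the outer load $b'H$ to $rH$, which is feasible by Lemma B.4. Working outward, choose each $\gamma$ so large that, by (P), optimal flows maximize the inner load. At every sample, the spokes then carry the flows of Lemma B.4.

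Apply Lemma B.3 with an entry edge of capacity $2KRH$. If the return edge has capacity $RH$, the total capacities are at most $17KRH$ for the expanded ladder, $8KRH$ for the outer folds and $2KRH$ for the entry edge. We choose the capacity of the return edge at the outset so that the total is exactly $30KRH$. In ordinary units this is $15B'\nu'$, which gives (M1). The numbers of rows and columns are $\mathcal O(K\log(RH))$, and $RH\le B'\nu'$.

**Step 3: Substitution.** A common rotation preserves $\chi_t$, so we work in the coordinates (9) and rotate back at the end. The hub and each spoke column $y_j$ have mass $16B\nu$.

Replace the hub by the rows $\epsilon\xi$, where $\xi$ ranges over the given rows. Replace each active $y_j$ by the columns $y_j+\epsilon\zeta$, where $\zeta$ ranges over the given columns. The copies of the given terminals $\xi_*,\zeta_*$ receive mass $B\nu$, so the total masses are unchanged. For small $\epsilon$, the outer terminals still satisfy (M2). The numbers of rows and columns are as stated in the lemma.

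Fix a sample, put $t=\eta\tau$, and take an optimal plan. By (P), for small $\epsilon$, merging each cluster gives an optimal plan of Step 2. The hub cluster therefore sends $(15B+b)\nu$ to cluster $j$ and $(B-b)\nu$ to column or cluster $j-1$. The remaining mass $(B-b)\nu$ of cluster $j$ is matched to $A_j$.

For active $j$, both $A_j$ and $A_j-A_{j-1}$ make an angle of at most $5\pi/16<\pi/3$ with the positive real axis. Also, $y_j-y_{j-1}=(A_j-A_{j-1})/2+\mathcal O(\eta)$. For small $\eta$, property (M2) of the given module gives
$$\chi_t(\xi-\xi_*,\,y_j-y_{j-1})>0,\qquad\chi_t(A_j,\,\zeta_*-\zeta)>0\tag{11}$$
for all nonterminal $\xi$ and $\zeta$.

Suppose a nonterminal row $\epsilon\xi$ sent mass to $j-1$. Since $\epsilon\xi_*$ has mass $B\nu$, it would send some mass to $j$. Exchanging these assignments would gain $\epsilon$ times the first quantity in (11) per unit, up to $\mathcal O(\epsilon^2)$. This is impossible for small $\epsilon$. The second inequality shows in the same way that no nonterminal column of cluster $j$ is matched to $A_j$.

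The block between the hub cluster and cluster $j$ therefore contains all nonterminal masses and $b\nu$ of each terminal. It is optimal for these marginals. Its scores are $\epsilon^2\chi_t(\xi,\zeta)$ plus a term that depends only on the row. The block is thus an optimal plan of the given module for the sample $\tau$.

**Step 4: Distinct plans.** Consider two samples of the same new run.

- If their pairs $(\varphi,r)$ differ, they have different levels and hence different marginals.
- If their active spokes $j$ differ, the hub cluster sends at least $15B\nu$ to the first sample's cluster in one case and at most $B\nu$ in the other.
- Otherwise they come from the same run $k_0$. By Step 3 and (M3) for the given module, their optimal blocks differ.

No plan is optimal for both, so (M3) holds. The layout and the constants $\gamma$ are chosen first, then any sufficiently small $\eta$, and finally the cluster size $\epsilon$. The new module therefore exists for every sufficiently small $\eta'$. ∎
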